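# HEAVY-TAILED ENDPOINT SHARING: THE COMPLEXITY OF LEARNING CURVATURE FROM SCORE SECANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Newton methods without sample Hessians learn curvature from score secants whose endpoints share an observation. We study how many observations and secants this takes in dimension $d$. Consider convex losses that are twice differentiable at the point of interest and whose directional curvature has a bounded relative second moment. Then $O(d\log d\,(\log d+\varepsilon^{-2}))$ observations give a $(1\pm\varepsilon)$ spectral estimate of the population Hessian, whatever its condition number. Each observation receives on average at most $1+\log d$ Hessian-vector products, or sufficiently short secants. Up to logarithms, this sample size is minimax optimal even when complete sample Hessians are available. The number of secants per observation is heavy tailed, and occasional long runs are necessary: every adaptive method that evaluates each observation at most $m$ times needs $\Omega(d^2/m^{10})$ observations on well conditioned quadratic losses. Kinks remove this barrier. For convex piecewise affine losses with subexponential scores and a Hölder population Hessian, a nearly linear sample size and logarithmically many evaluations per observation suffice, with polylogarithmic dependence on conditioning. From a local start, and under moment and continuity conditions, a one-pass Newton procedure then attains the efficient linear expansion in norm and estimates the entire sandwich matrix at a sample size nearly linear in $d$.

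## 1 INTRODUCTION

Online inference for the minimizer $\theta_\star$ of a convex risk rests on the sandwich covariance $\Sigma=\mathrm A^{-1}\mathrm Q\mathrm A^{-1}$, where $\mathrm A$ is the population Hessian and $\mathrm Q$ is the score covariance (Polyak & Juditsky, 1992; Chen et al., 2020). Score outer products estimate $\mathrm Q$. The matrix $\mathrm A$ is harder to obtain when a loss can be accessed only through its score, and it is also the matrix that a Newton step requires.

Anonymous (2027) learns $\mathrm A$ by averaging symmetrized secants along random directions. That paper allows discontinuous scores and shows that using one observation at both endpoints reduces the secant variance. Its theory is for fixed dimension, and its variance estimate requires a known interval containing the spectrum of $\mathrm A$. It leaves open how expensive curvature learning is, and how far the benefit of sharing extends.

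Two natural strategies suggest a cost of order $d^2$. One can form complete sample Hessians, at $d$ secants each, on the roughly $d$ observations that are statistically necessary. Or one can take a single secant per observation, and then about $d^2$ observations are needed. We show that nearly $d$ secants in total are enough. Within logarithmic factors, learning the population Hessian costs as much as forming one sample Hessian. The key is to share observations very unevenly: an observation receives at least $j$ secants with probability $1/j$. Our contributions are as follows.

1. **Curvature learning at the statistical limit.** From $1+\log d$ products in expectation, we construct an unbiased positive semidefinite sketch of any positive semidefinite matrix $\mathrm J$, with second moment at most $3\operatorname{tr}(\mathrm J)\mathrm J$. For differentiable scores satisfying a scalar moment condition, this yields a spectral estimate of the population Hessian from $O(d\log^2 d)$ observations. No spectral bounds are needed, and the counts do not depend on the condition number (Theorem 3.3).
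2. **A barrier for bounded sharing.** With at most $m$ evaluations per observation, estimating $\mathrm A$ or $\Sigma$ to a small constant relative accuracy requires $\Omega(d^2/m^{10})$ observations, even for quadratic losses (Theorem 3.5). A logarithmic budget per observation thus permits sample size $d^{1+o(1)}$ when imposed on average, and forces $d^{2-o(1)}$ when imposed as a cap.
3. **Discontinuous scores can be easier.** For convex piecewise affine losses, under tail and continuity conditions, bisection turns a secant into a rank-one curvature sample. A logarithmic cap is then compatible with a nearly linear sample size (Theorem 3.7).
4. **Estimation and inference in growing dimension.** From a start in a fixed neighborhood of $\theta_\star$, and under local regularity conditions, we obtain the efficient expansion in norm and a consistent sandwich matrix at nearly linear sample size. With nondegenerate score covariance, Wald intervals for contrasts are asymptotically exact if the losses are quadratic or $d$ is bounded (Theorem 3.9).

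### 1.1 Related work

**Curvature from score evaluations.** Spall (2000) and Anonymous (2027) use a fixed number of evaluations per observation, so Theorem 3.5 applies to them. It also applies to any scheme that reads a bounded number of columns of each sample Hessian; see Godichon-Baggioni et al. (2026) for recent masked updates. Coordinatewise differencing takes $d+1$ evaluations per matrix (Berahas et al., 2026). Hessian averaging (Na et al., 2023; Wang et al., 2026) starts from a matrix-valued oracle. Newton sketches (Pilanci & Wainwright, 2017) and curvature propagation (Martens et al., 2012) obtain cheap unbiased estimates from a Hessian square root or from the computational graph. Our sketch needs neither, which matters when sample Hessians have high or unknown rank.

**Online estimation and inference.** Frostig et al. (2015) match the empirical risk minimizer in one pass, after a burn-in that depends on a condition number. Li et al. (2018) and Chen et al. (2022) use gradient differences to approximate inverse Hessian-vector products for inference. We estimate the whole matrix, so that all contrasts are available afterwards. For quantile regression, our piecewise affine construction reduces to a randomized version of the kernel estimator of Powell (1991).

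**Sources of the techniques.** We combine random symmetric rank-one updates (Lin et al., 2022) with randomized truncation (Rhee & Glynn, 2015), which Potapczynski et al. (2021) applied to conjugate gradients. The one-step inequality in our analysis parallels the identity for randomly pivoted Cholesky in Chen et al. (2025). Successive halving of a regularizer follows Kapralov et al. (2014), spectral truncation follows Minsker (2018), and trace sampling follows Spielman & Srivastava (2011). The lower bound uses the Gaussian conditioning behind the Wishart argument of Braverman et al. (2020). To our knowledge, the second moment bound for the sketch, the resulting complexity and the separation between capped and uncapped sharing are new.

**Organization.** Sections 2 and 3 give the methods and results. Appendix A contains all proofs.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_{\mathrm H}^2=v^{\mathsf T}\mathrm Hv$. We write $\widehat{\mathrm H}\approx_\varepsilon\mathrm H$ for $(1-\varepsilon)\mathrm H\preceq\widehat{\mathrm H}\preceq(1+\varepsilon)\mathrm H$. The $L^q$ norm of a random matrix is that of its operator norm. Constants $c,C$ are universal unless subscripted.

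## 2 METHODOLOGY

Let $L(\cdot;Z)$ be convex on $\mathbb R^d$, with score $G(\theta;Z)\in\partial L(\theta;Z)$, mean score $g$ and population curvature $\mathrm H(\theta)=Dg(\theta)$. Observations are independent copies of $Z$. Fix $\theta$, and suppose that $\mathrm H=\mathrm H(\theta)$ is positive definite. When the sample Jacobian $\mathrm J=DG(\theta;Z)$ exists, a *product* is

$$
\mathrm Jv=\lim_{\delta\downarrow0}\frac{G(\theta+\delta v;Z)-G(\theta-\delta v;Z)}{2\delta}.\tag{1}
$$

For a quadratic loss, the secant equals the product at every radius.

The sketches and the curvature update use a positive definite working matrix $\mathrm B$. We describe them in the coordinates in which $\mathrm B=\mathrm I$. Thus parameters are multiplied by $\mathrm B^{1/2}$, scores are multiplied by $\mathrm B^{-1/2}$, and an output $\mathrm X$ is mapped back to $\mathrm B^{1/2}\mathrm X\mathrm B^{1/2}$.

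**The roulette sketch.** Draw $T\in\{1,\dots,d\}$ with $\mathbb P(T\ge j)=1/j$, and independent directions $v_j\sim N(0,\mathrm I)$. Using the same observation for $j=1,\dots,T$, compute

$$
z_j=\mathrm Jv_j-\sum_{i<j}u_i(u_i^{\mathsf T}v_j),\qquad
u_j=\frac{z_j}{(v_j^{\mathsf T}z_j)^{1/2}},\qquad
\mathrm X=\sum_{j\le T}j\,u_ju_j^{\mathsf T}.\tag{2}
$$

Set $u_j=0$ when the *pivot* $v_j^{\mathsf T}z_j$ vanishes.

**The kink sketch.** This sketch is for piecewise affine losses and has parameters $\delta,k,\rho,\bar a$. Draw independently $x\sim N(\theta,\delta^2\mathrm I)$ and $v\sim N(0,\mathrm I)$. The function $\phi(s)=v^{\mathsf T}G(x+sv;Z)$ is nondecreasing. Put $a=\{\phi(\delta)-\phi(-\delta)\}/(2\delta)$, and return zero if $a=0$. Otherwise draw a uniform level between $\phi(-\delta)$ and $\phi(\delta)$, and bisect $[-\delta,\delta]$ $k$ times to bracket its crossing. With $y$ the score difference across the final bracket, return

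$$
w=\frac{y}{v^{\mathsf T}y},\qquad \mathrm X=\min(a,\bar a)\,\psi(w)\psi(w)^{\mathsf T},\tag{3}
$$

where $\psi$ is the projection onto the centered ball of radius $\rho$. This takes $k+2$ evaluations.

**The curvature update.** An *epoch* has a tolerance $\eta$, a moment parameter $\Lambda$ and a failure probability $\gamma'$. It sketches $N=\lceil40\Lambda d\eta^{-2}\log(2d/\gamma')\rceil$ fresh observations and replaces the working matrix by

$$
\mathrm B^+=\eta\mathrm I+\frac1N\sum_{i=1}^N\operatorname{clip}(\mathrm X_i),\tag{4}
$$

where clip truncates eigenvalues to $[-\Lambda d/\eta,\Lambda d/\eta]$. Given $\mathrm H\preceq\mathrm B_0\preceq\kappa\mathrm H$, run $\lceil\log_2\kappa\rceil$ epochs with $\eta=1/4$ and one with $\eta=\varepsilon/6$. The last matrix is $\widehat{\mathrm H}$. A total failure probability $\gamma/2$ is divided equally among the epochs.

**Initialization without spectral bounds.** When products are available, $\mathrm B_0$ can be learned. Start from $\mathrm C_0=0$. For $t=1,\dots,2d$, let $y_t$ be the average of $\mathrm Jv_t$ over $b=\lceil8K\log(16d/\gamma)\rceil$ fresh observations, with $K$ as in Assumption 3.2. Set

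$$
\mathrm C_t=\mathrm C_{t-1}+\frac{y_ty_t^{\mathsf T}}{v_t^{\mathsf T}y_t},\qquad
\mathrm B_0=2^{12}d^5\gamma^{-3}\mathrm C_{2d},\qquad \kappa=2^{16}d^7\gamma^{-4}.\tag{5}
$$

For $t\le d$, the direction $v_t$ is a standard Gaussian vector projected onto $\{y_1,\dots,y_{t-1}\}^\perp$. For $t>d$, draw $v_t\sim N(0,\mathrm C_{t-1}^{-1})$. A zero pivot $v_t^{\mathsf T}y_t$ counts as failure.

**The Newton procedure.** Given a horizon $n$, a start $\theta_0$ and a tolerance $\varepsilon$, take $\gamma=\varepsilon$ and process the stream in four stages.

1. Estimate $\mathrm H(\theta_0)$ as above, and call the result $\mathrm B$.
2. For $j=1,\dots,j_n=\lceil\log n\rceil$, set $\theta_j=\theta_{j-1}-\mathrm B^{-1}\bar G_j$. Here $\bar G_j$ averages $N_j=\lceil\varepsilon n(2^{j-j_n}+1/j_n)\rceil$ scores at $\theta_{j-1}$. Put $\tilde\theta=\theta_{j_n}$.
3. Estimate $\mathrm H(\tilde\theta)$ afresh, and call the result $\widehat{\mathrm A}$.
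4. Evaluate all remaining observations at $\tilde\theta$. Let $\bar G$ be their mean score. Let $\widehat{\mathrm Q}$ be the clipped average of the matrices $GG^{\mathsf T}$, with working matrix $\widehat{\mathrm A}$, $\Lambda=2K$ and $\eta=\varepsilon$.

Report $\widehat\theta_n=\tilde\theta-\widehat{\mathrm A}^{-1}\bar G$ and $\widehat\Sigma_n=\widehat{\mathrm A}^{-1}\widehat{\mathrm Q}\widehat{\mathrm A}^{-1}$. The procedure makes one pass and stores $O(d^2)$ numbers.

## 3 THEORETICAL RESULTS

The constants $K\ge1$, $\nu\in(0,1]$ and $M$ in the assumptions are treated as known, and $\varepsilon,\gamma\in(0,1)$.

**Proposition 3.1** (Roulette sketch). *For every fixed $\mathrm J\succeq0$, the sketch (2) satisfies*

$$
\mathbb ET\le1+\log d,\qquad \mathbb E\mathrm X=\mathrm J,\qquad \mathbb E\mathrm X^2\preceq3\operatorname{tr}(\mathrm J)\,\mathrm J.
$$

For comparison, if $\xi\sim N(0,\mathrm J)$, then $\xi\xi^{\mathsf T}$ has mean $\mathrm J$ and second moment $\operatorname{tr}(\mathrm J)\mathrm J+2\mathrm J^2$. The sketch matches this up to a constant without computing a square root of $\mathrm J$.

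**Assumption 3.2** (Differentiable scores). *Almost surely, $G(\cdot;Z)$ is differentiable at $\theta$ with symmetric Jacobian $\mathrm J\succeq0$. Moreover, $\mathbb E\mathrm J=\mathrm H$ and $\mathbb E(v^{\mathsf T}\mathrm Jv)^2\le K(v^{\mathsf T}\mathrm Hv)^2$ for all $v$.*

For least squares this is the usual bound on the kurtosis of the design. It is invariant under linear reparametrization and does not restrict the rank of $\mathrm J$.

**Theorem 3.3** (Curvature learning). *Suppose Assumption 3.2 holds, and put $\ell=\log(2d/\gamma)$. The initialization (5), followed by the epochs (4) with roulette sketches and $\Lambda=3K$, uses*

$$
n\le CKd\,\ell\,(\ell+\varepsilon^{-2})
$$

*observations and at most $n(1+\log d)$ products in expectation. With probability at least $1-\gamma$, it returns $\mathrm H\preceq\widehat{\mathrm H}\preceq(1+\varepsilon)\mathrm H$.*

*Suppose instead that secants replace products, and that pivots not exceeding a threshold are treated as zero. For every sufficiently small positive threshold, and then every sufficiently small radius, $\widehat{\mathrm H}\approx_{2\varepsilon}\mathrm H$ with probability at least $1-2\gamma$. The admissible threshold and radius depend on the problem and on $\varepsilon,\gamma$.*

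For a stored data set, importance sampling removes the moment condition.

**Corollary 3.4** (Finite sums). *Let $\mathrm J_1,\dots,\mathrm J_n\succeq0$ be arbitrary, with $\mathrm H=\sum_i\mathrm J_i\succ0$, and suppose $\mathrm H\preceq\mathrm B_0\preceq\kappa\mathrm H$ is given. Put $\ell=\log(2nd\kappa/\gamma)$. An expected number $C\ell^2(n+d\ell+d\varepsilon^{-2})$ of products $\mathrm J_iv$ gives $\widehat{\mathrm H}\approx_\varepsilon\mathrm H$ with probability at least $1-\gamma$.*

**Why the sharing must be uneven.** In the next result a method may be randomized, may choose its evaluations adaptively, and may revisit observations in any order. An evaluation returns a loss value, a score or a product.

**Theorem 3.5** (Lower bounds). *There are universal constants $c>0$ and $d_0$ such that the following hold for $d\ge d_0$.*

*(i) Suppose a method uses at most $cd^2/m^{10}$ observations and evaluates each at most $m$ times. Then there is a distribution of convex quadratic losses, with $K=2$, $\frac32\mathrm I\preceq\mathrm A\preceq\frac52\mathrm I$ and $\mathrm Q=\mathrm I$, on which $\mathbb P(\widehat{\mathrm A}\approx_{1/40}\mathrm A)\le1/2$. The same holds for estimating $\Sigma$.*

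*(ii) Let $\varepsilon\le1/8$. Suppose a method sees the complete sample Hessians of at most $cd/\varepsilon^2$ observations. Then $\mathbb P(\widehat{\mathrm A}\approx_\varepsilon\mathrm A)\le1/2$ for some least squares problem with $K=3$.*

Part (ii) is the classical bound for covariance estimation. It shows that the sample size in Theorem 3.3 is minimax optimal up to logarithms. Part (i) shows that this sample size cannot be reached unless some observations are shared by polynomially many endpoints. For fixed $m\ge2$, part (i) is tight up to logarithms (Remark A.3). It concerns the whole matrix, and does not assert that a single Newton direction is equally expensive.

**Discontinuous scores.** Products cannot detect the curvature of a piecewise affine loss, because its sample Jacobian vanishes almost everywhere. However, the jump of a gradient across a hyperplane is normal to that hyperplane. A secant that crosses one kink therefore reveals the entire curvature carried by that kink.

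**Assumption 3.6** (Piecewise affine losses). *The loss $L(\cdot;Z)$ is convex, and is affine on each cell of an arrangement of at most $M$ hyperplanes, which may depend on $Z$. The mean score is continuously differentiable. For all $x,v$ and $q\ge1$,*

$$
\|\mathrm H^{-1/2}\mathrm H(x)\mathrm H^{-1/2}-\mathrm I\|\le K\|x-\theta\|_{\mathrm H}^\nu,\qquad
\|v^{\mathsf T}G(x;Z)\|_{L^q}\le Kq\|v\|_{\mathrm H}.
$$

Quantile regression has $M=1$. It satisfies the assumption when the whitened design is sub-Gaussian and the conditional density is uniformly Hölder and bounded below at the fitted quantile. The constant $K$ then does not depend on the design covariance. Sums of check losses and maxima of affine functions give examples with $M>1$.

**Theorem 3.7** (Curvature learning from kinks). *Suppose Assumption 3.6 holds and $\mathrm H\preceq\mathrm B_0\preceq\kappa\mathrm H$ is given. Put $\ell=\log\{2d\kappa/(\varepsilon\gamma)\}$. With the parameters in Section A.4, the epochs (4) with kink sketches use*

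$$
n\le C_{K,\nu}\,d\,\ell^{5/2}(\ell+\varepsilon^{-4-1/\nu})
$$

*observations. Each is evaluated at most $C_{K,\nu}\log(2Md/\varepsilon)$ times, and only twice if $M=1$. With probability at least $1-\gamma$, they return $\mathrm H\preceq\widehat{\mathrm H}\preceq(1+\varepsilon)\mathrm H$.*

Thus, under a logarithmic cap on evaluations, these losses with polynomially many kink hyperplanes need almost a factor $d$ fewer observations than the worst quadratic losses.

**Estimation and inference.** Consider a sequence of problems indexed by $n$. The constants $K$ and $\nu$ are fixed, while the dimension and the distribution may vary. Let $g(\theta_\star)=0$, $\mathrm A=\mathrm H(\theta_\star)\succ0$ and $\mathrm Q=\operatorname{Var}G(\theta_\star;Z)$.

**Assumption 3.8.** *Let $\mathcal U=\{\theta:\|\theta-\theta_\star\|_{\mathrm A}\le r_0\}$ with $r_0=(20K)^{-1/\nu}$. The start $\theta_0$ lies in $\mathcal U$, and the following hold on $\mathcal U$.*

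*(I1) The mean score is continuously differentiable, and $\|\mathrm A^{-1/2}\mathrm H(\theta)\mathrm A^{-1/2}-\mathrm I\|\le K\|\theta-\theta_\star\|_{\mathrm A}^\nu$.*

*(I2) $\mathbb E\{v^{\mathsf T}G(\theta;Z)\}^4\le K\|v\|_{\mathrm A}^4$ for all $v$.*

*(I3) Either (a) Assumption 3.2 holds at every point and exact products are used, or (b) Assumption 3.6 holds at every point and a matrix with $\mathrm H(\theta)\preceq\mathrm B_0\preceq\kappa\mathrm H(\theta)$ is given.*

Put $n_0=d\log^2(2d)$ in case (a) and $n_0=d\log^4(2d\kappa)$ in case (b).

**Theorem 3.9** (Newton estimation and inference). *Suppose Assumption 3.8 holds and $n/n_0\to\infty$. Run the Newton procedure with $\varepsilon=(n_0/n)^{\nu/20}$. Then*

$$
\Big\|\widehat\theta_n-\theta_\star+\frac1n\sum_{t=1}^n\mathrm A^{-1}G(\theta_\star;Z_t)\Big\|_{\mathrm A}=o_p\big(\sqrt{d/n}\big),\qquad
\|\mathrm A^{1/2}(\widehat\Sigma_n-\Sigma)\mathrm A^{1/2}\|\xrightarrow{p}0.\tag{6}
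$$

*If also $\mathrm Q\succeq\mathrm A/K$, the following hold.*

*(i) $\sup_{c\ne0}|c^{\mathsf T}\widehat\Sigma_nc/c^{\mathsf T}\Sigma c-1|\xrightarrow{p}0$.*

*(ii) If $d\to\infty$, then $(n/d)(\widehat\theta_n-\theta_\star)^{\mathsf T}\widehat\Sigma_n^{-1}(\widehat\theta_n-\theta_\star)\xrightarrow{p}1$.*

*(iii) If $d$ is bounded, or the losses are quadratic, then $\sqrt n\,c^{\mathsf T}(\widehat\theta_n-\theta_\star)/(c^{\mathsf T}\widehat\Sigma_nc)^{1/2}\Longrightarrow N(0,1)$ for every deterministic sequence of nonzero contrasts $c$.*

By (ii), the sandwich ellipsoid with squared radius $(1+t)d/n$ has coverage tending to one for every fixed $t>0$, and to zero for every fixed $t<0$.

**Relation to existing methods.** The leading term in (6) is the Polyak-Ruppert term, as in Anonymous (2027). The gain lies in the sample size at which this term dominates and its covariance can be estimated. Because curvature is frozen while primary scores are collected, the stabilization condition of An & Huo (2026) plays no role.

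## 4 CONCLUDING REMARKS

The pattern of endpoint sharing determines the dimension dependence of curvature learning. For differentiable scores of convex losses with bounded curvature moments, pairs of endpoints require about $d^2$ observations in the worst case. Heavy-tailed groups require about $d$, as complete Hessians do. For piecewise affine losses, the jumps make small groups sufficient.

We have not optimized the exponent of $m$ in Theorem 3.5 or that of $\varepsilon$ in Theorem 3.7. The upper bounds do not cover nonconvex sample losses, or a single loss that mixes kinks with smooth curvature. Theorem 3.9 needs a local start and does not give contrastwise normality for nonquadratic losses in growing dimension. Numerical performance, including the effect of rounding on small pivots, remains to be studied.

## A PROOFS

### A.1 The roulette sketch

*Proof of Proposition 3.1.* First, $\mathbb ET=\sum_{j\le d}1/j\le1+\log d$. Define $u_j$ by (2) for all $j\le d$, independently of $T$, and put $\mathrm R_j=\mathrm J-\sum_{i\le j}u_iu_i^{\mathsf T}$. Then $z_j=\mathrm R_{j-1}v_j$. If $\mathrm R_{j-1}\succeq0$ is nonzero, then almost surely

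$$
\mathrm R_j=\mathrm R_{j-1}^{1/2}(\mathrm I-\mathrm P)\mathrm R_{j-1}^{1/2},
$$

where $\mathrm P$ projects onto the nonzero vector $\mathrm R_{j-1}^{1/2}v_j$. So $\mathrm R_j\succeq0$ and the rank drops by one. Hence $\mathrm R_d=0$ and $\mathrm R_k=\sum_{j>k}u_ju_j^{\mathsf T}$.

Average over $T$ with the directions fixed. Since $j\,\mathbb P(T\ge j)=1$, we have $\mathbb E_T\mathrm X=\mathrm J$. Since $ij\,\mathbb P\{T\ge\max(i,j)\}=\min(i,j)$,

$$
\mathbb E_T\mathrm X^2=\sum_{i,j}\min(i,j)\,u_iu_i^{\mathsf T}u_ju_j^{\mathsf T}=\sum_{k=0}^{d-1}\mathrm R_k^2.\tag{7}
$$

Condition on $\mathrm R_k\ne0$, with eigenvalues $\lambda_i$, and let $\xi_i$ be the coordinates of $v_{k+1}$ in its eigenbasis. By sign symmetry, the conditional mean of $u_{k+1}u_{k+1}^{\mathsf T}$ is diagonal in this basis. By Cauchy-Schwarz, its entries satisfy

$$
\lambda_i^2\,\mathbb E\frac{\xi_i^2}{\sum_l\lambda_l\xi_l^2}\ \ge\ \frac{\lambda_i^2}{\mathbb E(\xi_i^2\sum_l\lambda_l\xi_l^2)}=\frac{\lambda_i^2}{\operatorname{tr}\mathrm R_k+2\lambda_i}\ \ge\ \frac{\lambda_i^2}{3\operatorname{tr}\mathrm J}.
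$$

Therefore $\mathbb E\mathrm R_k^2\preceq3\operatorname{tr}(\mathrm J)\,\mathbb E\,u_{k+1}u_{k+1}^{\mathsf T}$. Sum over $k$ and use (7). □

### A.2 Curvature learning for differentiable scores

**Lemma A.1** (Epochs). *Let $\mathrm X_i$ be independent copies of a symmetric matrix with $\|\mathbb E\mathrm X^2\|\le\Lambda d$. If $N\ge40\Lambda d\eta^{-2}\log(2d/\gamma')$, their clipped average is within $\eta/2$ of $\mathbb E\mathrm X$ with probability at least $1-\gamma'$.*

*Consequently, suppose that whenever $\mathrm H\preceq\mathrm B$, the sketch satisfies, in working coordinates,*

$$
\|\mathbb E\mathrm X-\mathrm H\|\le\eta/2,\qquad\|\mathbb E\mathrm X^2\|\le\Lambda d.\tag{8}
$$

*If $\mathrm H\preceq\mathrm B_0\preceq\kappa\mathrm H$, the epochs return $\mathrm H\preceq\widehat{\mathrm H}\preceq(1+\varepsilon)\mathrm H$ with probability at least $1-\gamma/2$.*

*Proof.* Put $\tau=\Lambda d/\eta$. The scalar bound $|x-\operatorname{clip}(x)|\le x^2/(4\tau)$ shows that clipping changes the mean by at most $\eta/4$.

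We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices with $\|\mathrm Y_i\|\le h$ and $\|\mathbb E\mathrm Y_i^2\|\le\sigma^2$, it states that

$$
\mathbb P\Big(\Big\|N^{-1}\sum_i\mathrm Y_i\Big\|\ge t\Big)\le2d\exp\{-Nt^2/(2\sigma^2+2ht/3)\}.
$$

Taking $h=2\tau$, $\sigma^2=\Lambda d$ and $t=\eta/4$ proves the first claim.

Under (8), a successful epoch therefore gives $\mathrm H\preceq\mathrm B^+\preceq\mathrm H+2\eta\mathrm B$. After $j$ epochs with $\eta=1/4$, we have $\mathrm H\preceq\mathrm B_j\preceq2\mathrm H+2^{-j}\mathrm B_0$. The upper bound is at most $3\mathrm H$ once $j\ge\log_2\kappa$. The final epoch gives the result. □

**Lemma A.2** (Initialization). *Under Assumption 3.2, the matrix in (5) satisfies $\mathrm H\preceq\mathrm B_0\preceq\kappa\mathrm H$ with probability at least $1-3\gamma/8$.*

*Proof.* Change coordinates so that $\mathrm H=\mathrm I$. This preserves the inner products $v_t^{\mathsf T}y_i$ and the rule $v_t\sim N(0,\mathrm C_{t-1}^{-1})$. We use three events, each of which fails with probability at most $\gamma/8$.

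First, an average of $b$ independent nonnegative variables with mean $\mu$ and second moment at most $K\mu^2$ falls below $\mu/2$ with probability at most $e^{-b/(8K)}$. This is Chernoff's bound with $e^{-x}\le1-x+x^2/2$. So we may assume $v_t^{\mathsf T}y_t\ge\|v_t\|^2/2$ for all $t\le2d$.

Second, by Cauchy-Schwarz, $y_ty_t^{\mathsf T}/(v_t^{\mathsf T}y_t)$ is dominated by the average Jacobian of its batch, which has expected trace $d$. By Markov's inequality we may assume $\operatorname{tr}\mathrm C_{2d}\le16d^2/\gamma$.

Third, for $t>d$ write $v_t=\mathrm C_{t-1}^{-1/2}\xi_t$. Let $\beta_t$ be the squared cosine between $\xi_t$ and a bottom eigenvector of $\mathrm C_{t-1}$. A uniform direction satisfies $\mathbb P(\beta_t\le s)\le\sqrt{ds}$. So we may assume $\beta_t\ge s:=\gamma^2/(64d^3)$ for all $t>d$.

Let $\mathrm V$ and $\mathrm U$ have columns $v_t$ and $y_t/(v_t^{\mathsf T}y_t)^{1/2}$ for $t\le d$. Then $\mathrm C_d=\mathrm U\mathrm U^{\mathsf T}$, and $\mathrm U^{\mathsf T}\mathrm V$ is triangular with positive diagonal. Thus $\mathrm V$ is invertible, and Hadamard's inequality gives

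$$
\det\mathrm C_d\,(\det\mathrm V)^2=\prod_{t\le d}v_t^{\mathsf T}y_t\ge2^{-d}\prod_{t\le d}\|v_t\|^2\ge2^{-d}(\det\mathrm V)^2.
$$

Hence $\det\mathrm C_d\ge2^{-d}$, regardless of the original conditioning. Put $\lambda=\lambda_{\min}(\mathrm C_{2d})$. For $t>d$, Cauchy-Schwarz and $\mathrm C_{t-1}\preceq\mathrm C_{2d}$ give

$$
\frac{\det\mathrm C_t}{\det\mathrm C_{t-1}}=1+\frac{y_t^{\mathsf T}\mathrm C_{t-1}^{-1}y_t}{v_t^{\mathsf T}y_t}\ge\frac{v_t^{\mathsf T}y_t}{v_t^{\mathsf T}\mathrm C_{t-1}v_t}\ge\frac{\xi_t^{\mathsf T}\mathrm C_{t-1}^{-1}\xi_t}{2\|\xi_t\|^2}\ge\frac s{2\lambda}.
$$

It follows that $(16d^2/\gamma)^d\ge\det\mathrm C_{2d}\ge\{s/(4\lambda)\}^d$. So the spectrum of $\mathrm C_{2d}$ lies in $[2^{-12}d^{-5}\gamma^3,\,16d^2/\gamma]$. □

*Proof of Theorem 3.3.* In working coordinates with $\mathrm H\preceq\mathrm I$, Proposition 3.1 gives $\mathbb E\mathrm X=\mathrm H$. For a unit vector $w$, it also gives

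$$
w^{\mathsf T}\mathbb E\mathrm X^2w\le3\sum_i\mathbb E(\mathrm J_{ii}\,w^{\mathsf T}\mathrm Jw)\le3K\operatorname{tr}(\mathrm H)\,w^{\mathsf T}\mathrm Hw\le3Kd,\tag{9}
$$

by Cauchy-Schwarz and Assumption 3.2. So (8) holds, and Lemmas A.1 and A.2 apply. The initialization uses $O(Kd\ell)$ observations. There are $O(\ell)$ coarse epochs of size $O(Kd\ell)$ and a final epoch of size $O(Kd\ell\varepsilon^{-2})$.

For the secant version, use the same observations and random draws. The exact run has finitely many pivots. For a small threshold $\varsigma$, with probability at least $1-\gamma/2$ none lies in $(0,\varsigma]$. On this event and the success event, every operation is continuous near the exact run. The secants converge to $\mathrm Jv$ locally uniformly in $v$. By induction over the operations, the output converges to the exact output as $\delta\downarrow0$. Bounded convergence completes the proof. □

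*Proof of Corollary 3.4.* At the start of each epoch, estimate $\operatorname{tr}\mathrm J_i$ in working coordinates by an average $t_i$ of $C\ell$ Gaussian quadratic forms $v^{\mathsf T}\mathrm J_iv$. By Bernstein's inequality for weighted chi-square variables, all estimates in all epochs have relative error at most $1/2$, except with probability $\gamma/2$.

Sample $i$ with probability $p_i\propto t_i$, and divide the roulette sketch of $\mathrm J_i$ by $p_i$. If $\mathrm H\preceq\mathrm I$, then $p_i\ge\operatorname{tr}(\mathrm J_i)/(3d)$. The result has mean $\mathrm H$ and second moment at most $\sum_{i:\mathrm J_i\neq0}3\operatorname{tr}(\mathrm J_i)\mathrm J_i/p_i\preceq9d\,\mathrm H$. Apply Lemma A.1 with $\Lambda=9$. Each of the $O(\ell)$ epochs uses $O(n\ell+d\ell^2\eta^{-2})$ products in expectation. □

**Remark A.3** (Two endpoints). For $v\sim N(0,\mathrm I)$ and $y=\mathrm Jv$, the symmetrized secant $\mathrm X=(yv^{\mathsf T}+vy^{\mathsf T})/2$ is unbiased. It satisfies $2\mathrm X^2\preceq\|v\|^2yy^{\mathsf T}+\|y\|^2vv^{\mathsf T}$, and the right side has conditional mean $(d+4)\mathrm J^2+\operatorname{tr}(\mathrm J^2)\mathrm I$. As in (9), $\|\mathbb E\mathrm J^2\|\le Kd$, so (8) holds with $\Lambda=3Kd$. Hence $O(Kd^2\log^2(2d))$ observations with one product each suffice for constant accuracy.

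### A.3 The lower bounds

Fix $m$, and put $p=100m^3$ and $p'=p-5m$. An observation consists of independent standard Gaussian arrays $\mathrm U\in\mathbb R^{d\times p}$, $\Gamma\in\mathbb R^{p\times p'}$ and $\xi\in\mathbb R^d$. For an unknown symmetric matrix $\Delta$, let

$$
\mathrm S=\frac{\Gamma\Gamma^{\mathsf T}}{pp'},\qquad \mathrm J=\mathrm U\mathrm S\mathrm U^{\mathsf T}+\mathrm I+\Delta,\qquad L(\theta;Z)=\tfrac12\theta^{\mathsf T}\mathrm J\theta-\xi^{\mathsf T}\theta.
$$

If $\|\Delta\|\le1/2$, the loss is convex, with $\theta_\star=0$, $\mathrm A=2\mathrm I+\Delta$ and $\mathrm Q=\mathrm I$. For a unit vector $v$, the variable $v^{\mathsf T}\mathrm U\mathrm S\mathrm U^{\mathsf T}v$ is a product of independent variables $\chi^2_p/p$ and $\chi^2_{p'}/p'$. Its second moment is below two, so Assumption 3.2 holds with $K=2$.

Reveal $\xi$ to the method. Every evaluation is then determined by one product. For small $c$, a method that may use any observation has $m\le d$. By linearity and padding, we may assume that it applies each $\mathrm J$ to exactly $m$ adaptively chosen orthonormal vectors, the columns of a matrix $\mathrm V$. Apart from a known term, it sees

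$$
\mathrm U\mathrm C+\Delta\mathrm V,\qquad\text{where }\mathrm C=\mathrm S\mathrm U^{\mathsf T}\mathrm V.
$$

The first term masks the second unless $\mathrm C$ is nearly singular. The next lemma shows that adaptivity cannot make it so. The random factor $\mathrm S$ is what prevents a short Krylov sequence from filtering out the mask.

**Lemma A.4.** *For every such method and every observation, $\mathbb E\operatorname{tr}\{(\mathrm C^{\mathsf T}\mathrm C)^{-1}\}\le Cm^{10}$.*

*Proof.* Fix $\Delta$, $\xi$, the method's randomness and all other observations. Put $\mathrm Y=\mathrm U^{\mathsf T}\mathrm V$.

*Step 1: a lower bound on $\mathrm Y$.* Given $\Gamma$, let $\mathrm N_0\in\mathbb R^{p\times5m}$ be an orthonormal basis of $\ker\Gamma^{\mathsf T}$. The matrix $\mathrm V$ depends on $\mathrm U$ only through $\mathrm U\Gamma$, which is independent of $\mathrm U\mathrm N_0$. So $\mathrm F=\mathrm N_0^{\mathsf T}\mathrm Y$ is a standard Gaussian $5m\times m$ matrix, and $\mathrm Y^{\mathsf T}\mathrm Y\succeq\mathrm F^{\mathsf T}\mathrm F$. Each diagonal entry of $(\mathrm F^{\mathsf T}\mathrm F)^{-1}$ has the law of $1/\chi^2_{4m+1}$, whose second moment is $\{(4m-1)(4m-3)\}^{-1}$. Therefore

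$$
\|\operatorname{tr}\{(\mathrm Y^{\mathsf T}\mathrm Y)^{-1}\}\|_{L^2}\le1.\tag{10}
$$

*Step 2: a lower bound on $\mathrm S$ over the range of $\mathrm Y$.* Now condition on $\mathrm U$ instead. Let $\mathrm O=(o_1,\dots,o_m)$ be the Gram-Schmidt basis of the columns of $\mathrm Y$. Then $o_j$ is determined by $\mathrm So_1,\dots,\mathrm So_{j-1}$. Let $f_1,\dots,f_m$ be the Gram-Schmidt basis of $\Gamma^{\mathsf T}o_1,\dots,\Gamma^{\mathsf T}o_m$.

Reveal $\Gamma^{\mathsf T}o_1,\Gamma f_1,\Gamma^{\mathsf T}o_2,\Gamma f_2,\dots$ in this order. Each direction is determined by what has already been revealed, because $\Gamma^{\mathsf T}o_i$ lies in the span of $f_1,\dots,f_i$. So at each step, the block of $\Gamma$ orthogonal to all used directions is conditionally standard Gaussian. This has two consequences.

- The component of $\Gamma^{\mathsf T}o_j$ orthogonal to $f_1,\dots,f_{j-1}$ has length $D_j$, with $D_j^2\sim\chi^2_{p'-j+1}$.
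- We have $\Gamma f_j=D_jo_j+h_j$, where $h_j$ is conditionally standard Gaussian on $\{o_1,\dots,o_j\}^\perp$.

Define $\mathrm T_{ij}=(\Gamma f_i)^{\mathsf T}o_j$. Then $\mathrm O^{\mathsf T}\Gamma\Gamma^{\mathsf T}\mathrm O=\mathrm T^{\mathsf T}\mathrm T$ and $\mathrm T=\mathrm D+\mathrm N$. Here $\mathrm D=\operatorname{diag}(D_j)$, and $\mathrm N_{ij}=h_i^{\mathsf T}o_j$ is strictly upper triangular.

Using new independent standard normals $\Xi_{ij}$ for $j\le i$, put $\tilde h_i=h_i+\sum_{j\le i}\Xi_{ij}o_j$. The vectors $\tilde h_i$ are the columns of a standard Gaussian $p\times m$ matrix $\widetilde{\mathrm G}$. Moreover $\mathrm N=\widetilde{\mathrm G}^{\mathsf T}\mathrm O-\Xi$, with $\Xi$ lower triangular. The standard bounds $\mathbb E\|\widetilde{\mathrm G}\|\le\sqrt p+\sqrt m$ and $\mathbb E\|\Xi\|\le2\sqrt m$, together with Gaussian concentration, give

$$
\|\mathrm N\|_{L^{16m}}\le\sqrt p+C\sqrt m\le\sqrt p\,(1+C/m).
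$$

For $q=16m^2$, the inverse moments of the chi-square law give $\mathbb ED_j^{-q}\le(p-22m^2)^{-q/2}$. Hence

$$
\|\mathrm D^{-1}\|_{L^{q}}\le m^{1/q}(p-22m^2)^{-1/2}\le p^{-1/2}(1+C/m).
$$

Since $\mathrm D^{-1}\mathrm N$ is nilpotent, $\mathrm T^{-1}=\sum_{l<m}(-\mathrm D^{-1}\mathrm N)^l\mathrm D^{-1}$. Hölder's inequality yields

$$
\|\mathrm T^{-1}\|_{L^8}\le\sum_{l<m}\|\mathrm N\|_{L^{16m}}^l\|\mathrm D^{-1}\|_{L^{16m}}^{l+1}\le Cm\,p^{-1/2}.\tag{11}
$$

*Step 3: combination.* Every $x$ in the range of $\mathrm Y$ satisfies $\|\mathrm Sx\|\ge\lambda_{\min}(\mathrm O^{\mathsf T}\mathrm S\mathrm O)\|x\|\ge p^{-2}\|\mathrm T^{-1}\|^{-2}\|x\|$. Thus

$$
\operatorname{tr}\{(\mathrm C^{\mathsf T}\mathrm C)^{-1}\}\le p^4\|\mathrm T^{-1}\|^4\operatorname{tr}\{(\mathrm Y^{\mathsf T}\mathrm Y)^{-1}\}.
$$

By (10), (11) and Cauchy-Schwarz, the expectation is at most $Cp^2m^4\le Cm^{10}$. □

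*Proof of Theorem 3.5(i).* The symmetric matrices with the Frobenius inner product form a space of dimension $D=d(d+1)/2$. Give $\Delta$ the centered isotropic Gaussian prior on this space, with variance $\sigma^2=1/(16d)$ per coordinate. Since $\mathbb E\lambda_{\max}(\Delta)\le\sigma\sqrt{2d}<1/2$, Gaussian concentration gives $\mathbb P(\|\Delta\|>1/2)\le0.1$ for $d\ge d_0$. Extend the method arbitrarily to the remaining $\Delta$, keeping its budget.

Index the $n$ observations by $t$. Condition on the method's randomness and on all $\Gamma_t$ and $\xi_t$. For each query $v$ to observation $t$, record first $a=\mathrm U_t^{\mathsf T}v$ and then $\mathrm U_t\mathrm S_ta+\Delta v$. This record determines the method's transcript. It consists of linear measurements of the Gaussian vector $(\Delta,\mathrm U_1,\dots,\mathrm U_n)$, with coefficients determined by earlier measurements. By induction, the posterior is Gaussian, with the covariance obtained by treating the realized $\mathrm V_t$ and $\mathrm C_t$ as fixed.

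With $\Pi_t=\mathrm I-\mathrm V_t\mathrm V_t^{\mathsf T}$, those fixed measurements are equivalent to

$$
\mathrm V_t^{\mathsf T}\mathrm U_t,\qquad\mathrm V_t^{\mathsf T}\Delta\mathrm V_t,\qquad\Pi_t\Delta\mathrm V_t+\Pi_t\mathrm U_t\mathrm C_t.
$$

The first is independent of $\Delta$ and of the others. The second imposes at most $m^2$ linear constraints. In the third, the noise has independent $N(0,\mathrm C_t^{\mathsf T}\mathrm C_t)$ rows in an orthonormal basis of the range of $\Pi_t$. So the posterior of $\Delta$ lives on an affine space of dimension at least $D-nm^2$, where its precision form is

$$
\mathrm E\longmapsto\sigma^{-2}\|\mathrm E\|_{\mathrm F}^2+\sum_t\|\Pi_t\mathrm E\mathrm V_t(\mathrm C_t^{\mathsf T}\mathrm C_t)^{-1/2}\|_{\mathrm F}^2.
$$

The second form has trace at most $d\sum_t\operatorname{tr}\{(\mathrm C_t^{\mathsf T}\mathrm C_t)^{-1}\}$. Hence at most $\frac1{16}\sum_t\operatorname{tr}\{(\mathrm C_t^{\mathsf T}\mathrm C_t)^{-1}\}$ of its eigenvalues exceed $\sigma^{-2}$.

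Let $n\le cd^2/m^{10}$ with $c$ small. Then $nm^2\le D/4$. By Lemma A.4 and Markov's inequality, with probability at least $0.9$ the eigenvalue count is also at most $D/4$. On that event, the posterior covariance has at least $D/2$ eigenvalues of size at least $\sigma^2/2$. Anderson's inequality then gives

$$
\mathbb P\big(\|\widehat{\mathrm A}-\mathrm A\|_{\mathrm F}^2\le\sigma^2D/8\ \big|\ \text{record}\big)\le\mathbb P(\chi^2_{\lceil D/2\rceil}\le D/4)\le0.1.
$$

Since $\sigma^2D/8>d/256$, with probability at least $0.7$ we have both $\|\Delta\|\le1/2$ and $\|\widehat{\mathrm A}-\mathrm A\|>1/16$. Together these exclude $\widehat{\mathrm A}\approx_{1/40}\mathrm A$. So the method fails with probability at least $0.7$ for some admissible $\Delta$.

Finally, $\Sigma=\mathrm A^{-2}$. By operator monotonicity of the square root, $\widehat\Sigma\approx_{1/40}\Sigma$ implies $\widehat\Sigma^{-1/2}\approx_{1/40}\mathrm A$. □

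*Proof of Theorem 3.5(ii).* Take $e^{c'd}$ unit vectors $w$ with pairwise inner products at most $1/2$ in absolute value. Let $\mathrm J=XX^{\mathsf T}$ with $X\sim N(0,\mathrm I+8\varepsilon ww^{\mathsf T})$. The population matrices have norm at most two and are more than $4\varepsilon$ apart, so an estimate of relative accuracy $\varepsilon$ identifies $w$. Each observation has Kullback-Leibler divergence at most $16\varepsilon^2$ from $N(0,\mathrm I)$. Fano's inequality gives the claim. □

### A.4 Curvature learning from kinks

*Proof of Theorem 3.7.* Work in coordinates with $\theta=0$ and $\mathrm H\preceq\mathrm B=\mathrm I$. For a tolerance $\eta\le1/4$, set

$$
r=\Big(\frac\eta{16K}\Big)^{1/\nu},\quad\delta=\frac r{\sqrt d},\quad\rho=\frac{20}\eta,\quad q=C_{K,\nu}\log\frac{2d}\eta,\quad\bar a=\frac{CKq^{3/2}d}r,\quad k=\Big\lceil\log_2\frac{16\bar a\rho M^2}\eta\Big\rceil.
$$

Take $k=0$ if $M=1$. We verify (8) by bounding four sources of bias, each by $\eta/8$.

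*Step 1: an exact identity.* Fix $Z$, and let $\mathcal K$ be the union of its hyperplanes, with surface measure $dS$. At almost every $z\in\mathcal K$, continuity and convexity of $L$ imply that the gradient jumps by $c(z)\omega(z)$ in the direction of the unit normal $\omega(z)$, with $c(z)\ge0$. The distributional Hessian of $L$ is $c\,\omega\omega^{\mathsf T}dS$.

Almost surely, the segment meets the hyperplanes transversally, at distinct points that are not evaluation points. Let $y_j$ be the nonzero score jumps along it. The random level selects jump $j$ with probability $v^{\mathsf T}y_j/(2\delta a)$. For the selected jump, put $w^\circ=y_j/(v^{\mathsf T}y_j)=\omega/(v^{\mathsf T}\omega)$. Set $w=w^\circ=0$ when $a=0$.

Let $\pi_s$ be the density of $N(0,(\delta^2+s^2)\mathrm I)$. On each hyperplane, the map $(z,s)\mapsto x=z-sv$ has Jacobian $|v^{\mathsf T}\omega|$. So for bounded measurable $\chi\ge0$,

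$$
\mathbb E\{a\,\chi(\|w^\circ\|)\,w^\circ w^{\circ\mathsf T}\mid v,Z\}=\frac1{2\delta}\int_{-\delta}^\delta\!\int_{\mathcal K}\chi\big(|v^{\mathsf T}\omega|^{-1}\big)\,c\,\omega\omega^{\mathsf T}\pi_0(z-sv)\,dS(z)\,ds.\tag{12}
$$

Take $\chi=1$. Averaging over $v$ replaces $\pi_0(z-sv)$ by $\pi_s(z)$. The inner integral then equals $-\int G(z;Z)\nabla\pi_s(z)^{\mathsf T}dz$. Average over $Z$ and integrate by parts, which Assumption 3.6 permits. This gives

$$
\bar{\mathrm H}:=\mathbb E(a\,w^\circ w^{\circ\mathsf T})=\frac1{2\delta}\int_{-\delta}^\delta\!\int\mathrm H(z)\pi_s(z)\,dz\,ds,\qquad\|\bar{\mathrm H}-\mathrm H\|\le K(2\delta^2d)^{\nu/2}\le\eta/8.
$$

*Step 2: projection.* Given $s$ and $x+sv=z$, the vector $v$ is Gaussian with covariance $\delta^2(\delta^2+s^2)^{-1}\mathrm I\succeq\mathrm I/2$. So $v^{\mathsf T}\omega(z)$ has conditional density at most $\pi^{-1/2}$. Apply (12) with $\chi$ the indicator of $(\rho,\infty)$. Replacing $w^\circ$ by $\psi(w^\circ)$ lowers the mean by at most $2\pi^{-1/2}\rho^{-1}\bar{\mathrm H}$, which has norm at most $\eta/8$.

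*Step 3: truncation of $a$.* Conditioning on $(x,v)$ and using Assumption 3.6,

$$
\|a\|_{L^q}\le Kq\,\delta^{-1}(\mathbb E\|v\|^q)^{1/q}\le\bar a/e,
$$

provided the constant in $\bar a$ is large enough. Hence $\mathbb E(a-\bar a)_+\le\bar ae^{-q}$. The resulting bias is at most $\rho^2\bar ae^{-q}$, which is below $\eta/8$ when $C_{K,\nu}$ is large enough.

*Step 4: finite bisection.* Fix $v$ and $Z$. For hyperplane $i$, let $w_i=\omega_i/(v^{\mathsf T}\omega_i)$, and let $s_i$ be its crossing time. The computed $w$ is a convex combination of the $w_i$ in the final bracket, which contains the selected jump. Therefore

$$
\|w-w^\circ\|\le\sum_{i<j}\|w_i-w_j\|\,\mathbf 1\{|s_i-s_j|\le2^{1-k}\delta\}.
$$

The quantity $s_i+w_i^{\mathsf T}x$ does not depend on $x$. So $s_i-s_j$ is Gaussian with standard deviation $\delta\|w_i-w_j\|$, and each summand has mean at most $2^{2-k}/\sqrt{2\pi}$. Thus $\mathbb E\|w-w^\circ\|\le M^22^{-k}$. Since $\psi$ is nonexpansive, the bias is at most $2\bar a\rho M^22^{-k}\le\eta/8$. If $M=1$, then $w=w^\circ$ without bisection.

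These steps give $\|\mathbb E\mathrm X-\mathrm H\|\le\eta/2$. Also $0\preceq\mathrm X\preceq\bar a\rho^2\mathrm I$, so $\|\mathbb E\mathrm X^2\|\le2\bar a\rho^2$. Hence (8) holds with

$$
\Lambda=2\bar a\rho^2/d\le C_{K,\nu}\,\eta^{-2-1/\nu}\log^{3/2}(2d/\eta).
$$

Apply Lemma A.1 and sum the epoch sizes. □

### A.5 Estimation and inference

Use coordinates with $\mathrm A=\mathrm I$.

**Lemma A.5** (Score continuity). *Under Assumption 3.8, if $\|\theta-\theta_\star\|\le r_0^2$, then every unit vector $w$ satisfies*

$$
\mathbb E[w^{\mathsf T}\{G(\theta;Z)-G(\theta_\star;Z)\}]^2\le C_K\|\theta-\theta_\star\|^{1/3}.
$$

*Proof.* Let $e=\theta-\theta_\star\ne0$, $h=\|e\|^{1/2}$ and $x=\theta_\star+hw\in\mathcal U$. Suppress $Z$. Monotonicity of subgradients gives $\{G(x)-G(\theta)\}^{\mathsf T}(hw-e)\ge0$. Hence

$$
w^{\mathsf T}\{G(\theta)-G(\theta_\star)\}\le w^{\mathsf T}\{G(x)-G(\theta_\star)\}+h^{-1}|e^{\mathsf T}\{G(x)-G(\theta)\}|.
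$$

Both terms on the right are nonnegative, and (I1) and (I2) bound their means by $C_Kh$. Repeating the argument with $-w$ bounds the first absolute moment of the left side by $C_Kh$. Now use $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ and (I2). □

*Proof of Theorem 3.9.* We have $\varepsilon\to0$ and $n_0/n=\varepsilon^{20/\nu}$. By Theorems 3.3 and 3.7, stages 1 and 3 each use at most $C_{K,\nu}n_0\varepsilon^{-6/\nu}=o(\varepsilon n)$ observations. Also $dj_n^2/(\varepsilon n)\to0$, as follows from $\log n=\log d+\log(n/d)$. So stage 2 uses $O(\varepsilon n)$ observations, and stage 4 has deterministic size $N=\{1-O(\varepsilon)\}n$. We argue on the success events of stages 1 and 3.

*The pilot.* On $\mathcal U$ we have $\|\mathrm H(\theta)-\mathrm I\|\le1/20$. For large $n$, therefore, $\|\mathrm B^{-1}\|\le2$ and $\|\mathrm I-\mathrm B^{-1}\mathrm H(\theta)\|\le1/4$ on $\mathcal U$. Put $e_j=\theta_j-\theta_\star$. Let $\zeta_j=\bar G_j-g(\theta_{j-1})$ if all earlier iterates lie in $\mathcal U$, and $\zeta_j=0$ otherwise. These are martingale differences with conditional covariance at most $\sqrt K\,\mathrm I/N_j$. Until the path leaves $\mathcal U$,

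$$
\|e_j\|\le\|e_{j-1}\|/4+2\|\zeta_j\|.
$$

By Chebyshev's inequality, $\mathbb P(\max_j\|\zeta_j\|>r_0/4)\le C_{K,\nu}dj_n^2/(\varepsilon n)\to0$. So the path stays in $\mathcal U$ with probability tending to one. Since $N_j\ge2^{j-j_n}\varepsilon n$ and $4^{-j_n}\le1/n$, the error $\tilde e=\tilde\theta-\theta_\star$ satisfies

$$
\|\tilde e\|\le n^{-1}+2\sum_j4^{j-j_n}\|\zeta_j\|=O_p\big(\sqrt{d/(\varepsilon n)}\big).
$$

In particular $\|\tilde e\|^\nu=o_p(\varepsilon)$, and so $\|\widehat{\mathrm A}-\mathrm I\|=O_p(\varepsilon)$.

*The expansion.* Let $\widetilde{\mathrm H}=\int_0^1\mathrm H(\theta_\star+s\tilde e)\,ds$ and $\zeta=\bar G-g(\tilde\theta)$. Let $\bar G^\star_N$ and $\bar G^\star_n$ be the averages of $G(\theta_\star;Z_t)$ over stage 4 and over the whole stream. Then

$$
\widehat\theta_n-\theta_\star+\bar G_n^\star=(\mathrm I-\widehat{\mathrm A}^{-1}\widetilde{\mathrm H})\tilde e-(\widehat{\mathrm A}^{-1}\zeta-\bar G_N^\star)-(\bar G_N^\star-\bar G_n^\star).\tag{13}
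$$

The first term has norm $O_p(\sqrt{\varepsilon d/n})$. Given stages 1 to 3, the second is centered, and by Lemma A.5 and (I2) its covariance has norm $o_p(1/n)$. The third is centered with covariance $(N^{-1}-n^{-1})\mathrm Q$, of norm $O(\varepsilon/n)$. This proves the first part of (6). It also shows that the last two terms are $o_p(n^{-1/2})$ in any deterministic unit direction.

*The covariance.* In the working coordinates of $\widehat{\mathrm A}\succeq0.95\,\mathrm I$, condition (I2) and Cauchy-Schwarz give $\|\mathbb E(GG^{\mathsf T})^2\|\le2Kd$. By Lemma A.1, $\widehat{\mathrm Q}$ is within $O_p(\varepsilon)$ of the second moment matrix of the score at $\tilde\theta$. By Lemma A.5 and (I2), that matrix is within $o_p(1)$ of $\mathrm Q$. This proves the second part of (6), and (i) follows when $\mathrm Q\succeq\mathrm I/K$.

For (ii), put $Y=\sqrt n\,\mathrm Q^{-1/2}\bar G_n^\star$. Then $\mathbb E\|Y\|^2=d$, and (I2) gives $\operatorname{Var}\|Y\|^2\le2d+C_Kd^2/n$. So $\|Y\|^2/d\xrightarrow{p}1$, and (6) and (i) give the claim.

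For (iii), normalize $\|c\|=1$. Lyapunov's theorem, (I2) and $c^{\mathsf T}\mathrm Qc\ge1/K$ give the normal limit for the standardized $c^{\mathsf T}\bar G_n^\star$. It remains to show that the first term of (13) is $o_p(n^{-1/2})$ in direction $c$. For bounded $d$ this was shown above.

For quadratic losses, case (a) applies and $\widetilde{\mathrm H}=\mathrm I$. Since $\mathrm J$ does not depend on $\theta$, the matrix $\widehat{\mathrm A}$ is independent of stages 1 and 2. With probability tending to one,

$$
\tilde e=(\mathrm I-\mathrm B^{-1})^{j_n}e_0-\sum_j(\mathrm I-\mathrm B^{-1})^{j_n-j}\mathrm B^{-1}\zeta_j.
$$

The first term has norm at most $1/n$. Given $\mathrm B$ and $\widehat{\mathrm A}$, the sum is centered, with covariance at most $C_K\mathrm I/(\varepsilon n)$. Hence

$$
c^{\mathsf T}(\mathrm I-\widehat{\mathrm A}^{-1})\tilde e=O_p(\varepsilon)\,O_p\{(\varepsilon n)^{-1/2}\}=o_p(n^{-1/2}).
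$$

Slutsky's theorem completes the proof. □
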